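# A SHORT PROOF OF A VISCOSITY APPROXIMATION THEOREM FOR NONEXPANSIVE SEMIGROUPS AND MONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a closed convex subset $C$ of a real Hilbert space, let $\{S(t):t\ge0\}$ be a uniformly asymptotically regular nonexpansive semigroup, $A$ an $\alpha$-inverse strongly monotone mapping and $f:C\to C$ a contraction. Assume that some common fixed point of the semigroup solves the variational inequality for $A$. We give a short, self-contained proof that the process

$$x_{n+1}=\beta_nx_n+(1-\beta_n)\big[\alpha_nf(x_n)+(1-\alpha_n)S(t_n)P_C(x_n-r_nAx_n)\big]$$

converges strongly to such a point, provided that $\alpha_n,\beta_n\in(0,1)$, $\alpha_n\to0$, $\sum(1-\beta_n)\alpha_n=\infty$, $\liminf\beta_n>0$, $t_n\to\infty$ and $r_n\in[a,b]\subset(0,2\alpha)$. This contains a theorem of L. Zhang. The proof uses one recursive inequality and one weakly convergent subsequence.

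*Mathematics Subject Classification.* 47H09, 47J25.

*Key words and phrases.* Viscosity approximation, nonexpansive semigroup, inverse strongly monotone mapping, Minty's lemma.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. A *nonexpansive semigroup* on $C$ consists of $1$-Lipschitz mappings $S(t):C\to C$, $t\ge0$, with $S(0)=I$, $S(s+t)=S(s)S(t)$ and continuous orbits. We write $F$ for its set of common fixed points. The semigroup is *uniformly asymptotically regular* when

$$\lim_{s\to\infty}\sup_{x\in D}\|S(t+s)x-S(s)x\|=0\tag{1.1}$$

for each fixed $t\ge0$ and each bounded $D\subset C$.

For $\alpha>0$, a mapping $A:C\to H$ is *$\alpha$-inverse strongly monotone* when

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad x,y\in C.$$

Such a mapping is monotone and Lipschitz continuous. For any $B:C\to H$ we put

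$$VI(C,B)=\{p\in C:\langle Bp,u-p\rangle\ge0\ \text{ for all }u\in C\}.$$

The viscosity method goes back to Moudafi [7], and Song and Xu [10] applied it to uniformly asymptotically regular semigroups. In 2012, Zhang [14] added a projection step and an averaging step:

$$\begin{cases}x_{n+1}=\beta_nx_n+(1-\beta_n)z_n,\\ z_n=\alpha_nf(x_n)+(1-\alpha_n)S(t_n)P_C(x_n-r_nAx_n),\end{cases}\qquad x_1\in C.\tag{1.2}$$

The main theorem of [14] is Theorem 3.1 below under stronger conditions on the parameters. Its proof first obtains $x_{n+1}-x_n\to0$ from Suzuki's lemma [11], and then estimates $Ax_n-Ap$ and the projection residual in turn. It goes on to invoke Rockafellar's maximality theorem [8], a demiclosedness lemma for semigroups [3] and Xu's lemma on real sequences [12].

There are general methods that avoid the first of these steps. Aoyama and Kohsaka [1] and Aoyama and Toyoda [2] treat whole sequences of mappings, and the lemmas of Maingé [4] and of Saejung and Yotkaew [9] restrict attention to suitable subsequences. Closest to our argument is the device of dividing the residual by $\alpha_n$ and keeping it inside the upper limit in Xu's lemma. It is known from work on split problems (see, for instance, [13]), and we borrow it here.

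In this note we combine that device with a description of the solution set by half-spaces, which comes from Minty's lemma [6]. A single projection inequality then supplies both the decrease of the distance and the identification of weak limits. Remark 3.3 lists the steps that this removes from the other methods.

## 2. Preliminaries

We take for granted Banach's contraction principle, the weak sequential compactness of bounded closed convex subsets of $H$, and two properties of the projection onto a nonempty closed convex set $K$. It is nonexpansive, and for $y\in K$,

$$y=P_Kx\iff\langle x-y,v-y\rangle\le0\ \text{ for all }v\in K.\tag{2.1}$$

Both lemmas below are elementary and are proved in full.

**Lemma 2.1** (Minty [6]). *Let $B:C\to H$ be monotone and continuous. Then*

$$VI(C,B)=\{p\in C:\langle Bv,p-v\rangle\le0\ \text{ for all }v\in C\}.$$

*Proof.* If $p\in VI(C,B)$, then $\langle Bv,v-p\rangle\ge\langle Bp,v-p\rangle\ge0$. Conversely, for $u\in C$ and $0<s<1$, the choice $v=p+s(u-p)$ gives $\langle Bv,u-p\rangle\ge0$. Let $s\to0$. □

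Since $S(t)$ is nonexpansive, $B_t=I-S(t)$ is monotone and continuous. Moreover, $VI(C,B_t)$ is the fixed point set of $S(t)$, as one sees by taking $u=S(t)p$ in its definition. So Lemma 2.1 describes the set $\Omega=F\cap VI(C,A)$ as

$$\Omega=\{p\in C:\ \langle Av,p-v\rangle\le0\ \text{ and }\ \langle B_tv,p-v\rangle\le0\ \text{ for all }v\in C,\ t\ge0\}.\tag{2.2}$$

In particular, $\Omega$ is closed and convex.

The next lemma rests on the familiar three-point estimate for inverse strongly monotone mappings (cf. [15]).

**Lemma 2.2.** *Let $A:C\to H$ be $\alpha$-inverse strongly monotone, $x,v\in C$, $r>0$ and $y=P_C(x-rAx)$. Then*

$$2r\langle Av,y-v\rangle+\Big(1-\frac r{2\alpha}\Big)\|x-y\|^2\le\|x-v\|^2-\|y-v\|^2.$$

*Proof.* By (2.1),

$$2r\langle Ax,y-v\rangle\le2\langle x-y,y-v\rangle=\|x-v\|^2-\|y-v\|^2-\|x-y\|^2.$$

Writing $y-v=(y-x)+(x-v)$, we also have

$$\langle Av-Ax,y-v\rangle\le\|Ax-Av\|\,\|x-y\|-\alpha\|Ax-Av\|^2\le\frac{\|x-y\|^2}{4\alpha}.$$

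Add $2r$ times the second inequality to the first. □

## 3. Main result

**Theorem 3.1.** *Let $\{S(t):t\ge0\}$ be a uniformly asymptotically regular nonexpansive semigroup on $C$, let $A:C\to H$ be $\alpha$-inverse strongly monotone, and assume that $\Omega=F\cap VI(C,A)\ne\emptyset$. Let $f:C\to C$ be a contraction with coefficient $k\in(0,1)$. Suppose that $\alpha_n,\beta_n\in(0,1)$, $t_n\ge0$, $r_n\in[a,b]\subset(0,2\alpha)$ and*

$$\alpha_n\to0,\qquad\sum_{n=1}^\infty(1-\beta_n)\alpha_n=\infty,\qquad\liminf_{n\to\infty}\beta_n>0,\qquad t_n\to\infty.$$

*Then the sequence $\{x_n\}$ given by (1.2) converges strongly to the unique $q\in\Omega$ such that*

$$\langle f(q)-q,p-q\rangle\le0\qquad\text{for all }p\in\Omega.\tag{3.1}$$

*Proof.* By (2.1), condition (3.1) says that $q$ is a fixed point of the contraction $P_\Omega f:\Omega\to\Omega$. So $q$ exists and is unique. Put

$$g=f(q)-q,\qquad d_n=\|x_n-q\|^2,\qquad y_n=P_C(x_n-r_nAx_n),\qquad w_n=S(t_n)y_n.$$

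Since $S(t_n)q=q$ and $\langle Aq,y_n-q\rangle\ge0$, Lemma 2.2 with $v=q$ gives

$$\|w_n-q\|^2\le\|y_n-q\|^2\le d_n-c\|x_n-y_n\|^2,\qquad c=1-\frac b{2\alpha}>0.\tag{3.2}$$

Let $D=\{x\in C:\|x-q\|\le\rho\}$, where $\rho=\max\{\|x_1-q\|,\|g\|/(1-k)\}$. Then $f(D)\subset D$, because $k\rho+\|g\|\le\rho$. By (3.2), the convexity of $D$ and induction, all of $x_n,y_n,w_n,f(x_n),z_n$ lie in $D$.

From $z_n-q-\alpha_ng=\alpha_n(f(x_n)-f(q))+(1-\alpha_n)(w_n-q)$, the convexity of $\|\cdot\|^2$, $k^2\le k$ and (3.2), we get

$$\begin{aligned}\|z_n-q\|^2-2\alpha_n\langle g,z_n-q\rangle&\le\|z_n-q-\alpha_ng\|^2\\&\le\alpha_nk\,d_n+(1-\alpha_n)\big(d_n-c\|x_n-y_n\|^2\big).\end{aligned}$$

Inserting this in the identity $d_{n+1}=\beta_nd_n+(1-\beta_n)\big(\|z_n-q\|^2-\beta_n\|x_n-z_n\|^2\big)$ yields

$$d_{n+1}\le(1-\gamma_n)d_n+(1-\beta_n)\big(2\alpha_n\langle g,z_n-q\rangle-R_n\big),\tag{3.3}$$

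where

$$\gamma_n=(1-k)(1-\beta_n)\alpha_n,\qquad R_n=c(1-\alpha_n)\|x_n-y_n\|^2+\beta_n\|x_n-z_n\|^2.$$

Fix $\varepsilon>0$. We claim that, for all $n$ from some $N$ on,

$$d_{n+1}-\varepsilon\le(1-\gamma_n)(d_n-\varepsilon).\tag{3.4}$$

Otherwise, (3.3) shows that for infinitely many $n$,

$$R_n+(1-k)\varepsilon\alpha_n<2\alpha_n\langle g,z_n-q\rangle.\tag{3.5}$$

Choose a subsequence of these indices along which $z_n$ converges weakly to some $p\in D$. All limits in this paragraph are taken along it. The right side of (3.5) tends to $0$, so $R_n\to0$, and hence $x_n-y_n\to0$ and $x_n-z_n\to0$. Also $z_n-w_n=\alpha_n(f(x_n)-w_n)\to0$. Thus $y_n$ and $w_n$ converge weakly to $p$ as well. For fixed $v\in C$ and $t\ge0$, Lemma 2.2 and the monotonicity of $B_t$ give

$$\begin{aligned}\langle Av,y_n-v\rangle&\le\frac{\|x_n-v\|^2-\|y_n-v\|^2}{2r_n}\to0,\\ \langle B_tv,w_n-v\rangle&\le\langle B_tw_n,w_n-v\rangle\to0.\end{aligned}$$

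The first limit uses $r_n\ge a$. The second holds because $B_tw_n=S(t_n)y_n-S(t+t_n)y_n\to0$ by (1.1). Therefore $p\in\Omega$ by (2.2). But dropping $R_n$ from (3.5) and dividing by $\alpha_n$ gives, in the limit, $2\langle g,p-q\rangle\ge(1-k)\varepsilon>0$. This contradicts (3.1) and proves the claim.

Since $0<\gamma_n<1$ and $\sum\gamma_n=\infty$, iterating (3.4) gives

$$d_{n+1}-\varepsilon\le(d_N-\varepsilon)\prod_{j=N}^n(1-\gamma_j)\to0.$$

Hence $\limsup d_n\le\varepsilon$ for every $\varepsilon>0$, that is, $x_n\to q$. □

**Remark 3.2.** In place of $\sum(1-\beta_n)\alpha_n=\infty$, Theorem 3.1 of [14] assumes $\sum\alpha_n=\infty$ and $\limsup\beta_n<1$, which together imply it. It also assumes $|r_{n+1}-r_n|\to0$, which we do not use. Its other hypotheses and its conclusion are the same as ours, so it follows in full.

**Remark 3.3.** We know of no other published proof of this particular theorem. We therefore compare ours with the proofs one would assemble from the general methods mentioned in Section 1. They contain three steps that are absent or shorter here.

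1. They need a convergence lemma for real sequences. In [2], for example, Maingé's lemma first shows that the distance to the prospective limit converges, Xu's lemma then shows that it tends to zero, and a further comparison passes from a constant anchor to a contraction. Here these are replaced by (3.4) and a product.
2. They need the mappings $P_C(I-r_nA)$ to be averaged, or strongly quasinonexpansive, uniformly in $n$. This is usually obtained from separate estimates for $I-r_nA$ and $P_C$. Here it is the case $v=q$ of Lemma 2.2.
3. They need a separate argument to identify weak limits. This is usually maximal monotonicity, or the demiclosedness principle together with a convergent subsequence of $\{r_n\}$ and a comparison of step sizes, as in [5]. Here Lemma 2.2 is simply used again, and (2.2) handles both constraints as well as the convexity of $\Omega$.

**Remark 3.4.** We used (1.1) only for one $t$ at a time. The estimate of $\|z_{n+1}-z_n\|$ in [14] takes a supremum over all $t\ge0$, which (1.1) does not control on a general bounded set. For example, define $(S(t)x)_j=e^{-t/j}x_j$ on $\ell^2$. Then $\|S(t+s)-S(s)\|\le\sup_j(t/j)e^{-s/j}\le t/s$, so (1.1) holds. However, $\|S(2j)e_j-S(j)e_j\|=e^{-1}-e^{-2}$ for every standard basis vector $e_j$. The proof above covers such semigroups, with no restriction on $t_{n+1}-t_n$.
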